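\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\vv}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\W}{\mathcal{W}}

\title{The Worst-Case Complexity of the\\ Maximum Entropy Relaxation Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The solutions of the relaxed maximum entropy problem on $n$ points are described by a piecewise linear path in the plane. Dubiner, Gavish and Singer proved that this path has at most $n^2$ segments, and observed nearly linear growth in experiments. We show that the worst-case number of segments is $(1/6+o(1))\,n^2$. Specifically, every path has at most $n^2/6+O(n^{9/5}\log^{1/5}n)$ segments, and some paths have at least $(n-8)^2/6$. The upper bound rests on a decomposition of the path into at most $(n+1)/2$ concave or convex pieces, and on a rigidity property of the constraints that cease to bind within one piece. The decomposition also gives explicit bounds for every $n$, one of which interpolates between uniform and arbitrary priors. When the coordinates carry arbitrary positive multiplicities, we show that the worst case is exactly $(n-1)^2+1$.
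\end{abstract}

\section{Introduction}\label{sec:intro}

Given a positive prior distribution $\vv u$ and an observed distribution $\vv q$ in the probability simplex $\Delta\subset\R^n$, the relaxed maximum entropy problem is
\begin{equation}\label{eq:main}
\min_{\vv p\in\Delta}\ \sum_{j=1}^n p_j\log\frac{p_j}{u_j}
\qquad\text{s.t.}\qquad \|\vv p-\vv q\|_\infty\le 1/\nu .
\end{equation}
Its solutions for all $\nu>0$ are encoded by one piecewise linear function $\mu(\nu)$, the \emph{relaxation path}. The number of segments of this function governs the cost of tracking the path, of storing it, and of selecting a model along it. We ask how large that number can be.

The path was introduced by \citet{DS11} and studied in detail by \citet{DGS13}. They bounded the number of segments by $n^2$, even when the coordinates carry multiplicities, and by $n+1$ when the prior is uniform. Their experiments produced fewer than $2n$ segments. We know of no later improvement of the quadratic bound and of no superlinear lower bound. The uniform case is equivalent to the path of Huber's location estimator, for which \citet{TFMP22} also proved a linear bound. Worst cases are better understood for other problems. \citet{GJM12} constructed exponentially long paths for support vector machines. \citet{MY12} showed that the longest Lasso path in $p$ variables has exactly $(3^p+1)/2$ segments. \citet{BFR18} showed that the worst case for the weighted fused lasso has order $n^2$.

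Our main result determines the worst case for \eqref{eq:main}, including the leading constant. If $N_{\max}(n)$ is the largest number of segments over all $\vv u$ and $\vv q$, then for $n\ge 9$,
\begin{equation}\label{eq:result}
\frac{(n-8)^2}{6}\ \le\ N_{\max}(n)\ \le\ \frac{n^2}{6}+O\!\left(n^{9/5}\log^{1/5}n\right).
\end{equation}
We do not determine the second-order term. The bound of \citet{DGS13} counts the cells of a line arrangement, and such a count cannot give \eqref{eq:result}: it applies equally to the problem with multiplicities, whose worst case we show to be exactly $(n-1)^2+1$. We instead split the path into concave and convex pieces. Concave chains, and the charging of events to vertices of the arrangement, are familiar from work on levels in arrangements \citep{AACS98,Dey98}.

Sec.~\ref{sec:prelim} recalls the planar description of the path and reduces the problem to generic instances. Sec.~\ref{sec:rounds} divides the path into rounds, which already gives the bound $(n^2+3)/4$. In Sec.~\ref{sec:rigid} we show that constraints released in the same round mostly have nearly equal prior probabilities. In Sec.~\ref{sec:count} we use this fact to prove the upper bound in \eqref{eq:result}, and in Sec.~\ref{sec:lower} we construct instances that match it. Sec.~\ref{sec:ext} treats priors of bounded range and arbitrary multiplicities.

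\section{The Relaxation Path: Preliminaries}\label{sec:prelim}

\subsection{Notation}

We follow the notation of \citet{DGS13}. A vector $\vv m$ of positive multiplicities weights both the terms of the objective and the simplex constraint, so \eqref{eq:main} is the case $\vv m=\vv 1$. Write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\theta(x)=\max\{-1,\min\{1,x\}\}$. At a point $(\nu,\mu)$ of the plane, put
\[
x_j=\mu u_j-\nu q_j,\qquad G(\nu,\mu)=\sum_{j=1}^n m_j\,\theta(x_j).
\]
\citet[Sec.~3]{DGS13} show that the minimizer is $p_j=q_j+\theta(x_j)/\nu$, where $\mu$ solves $G(\nu,\mu)=0$. From now on we work only with this equation.

Let $\ell_{\pm j}$ be the line $x_j=\pm1$. Every point determines a partition of $[n]$,
\[
I_+=\{j: x_j\ge1\},\qquad I_0=\{j:|x_j|<1\},\qquad I_-=\{j:x_j\le-1\},
\]
and three sums,
\[
\M=\sum_{j\in I_+}m_j-\sum_{j\in I_-}m_j,\qquad
\U=\sum_{j\in I_0}m_ju_j,\qquad \Q=\sum_{j\in I_0}m_jq_j ,
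\]
in terms of which $G=\mu\U-\nu\Q+\M$.

The function $G$ is nondecreasing in $\mu$, and a zero with $I_0\ne\emptyset$ is the only zero on its vertical line. If a zero has $I_0=\emptyset$, its multiples by factors greater than one are zeros with the same partition. Thus the zeros with $\nu\ge0$ and $I_0\neq\emptyset$ form the graph of a continuous piecewise linear function $\mu(\nu)$ on an interval $[0,\nu_\infty)$, where $0<\nu_\infty\le\infty$. This graph is the \emph{path}, and $N$ denotes its number of maximal linear segments. Beyond $\nu_\infty$ the partition is fixed and $\mu$ is no longer unique. Counting that final regime would add at most one to $N$. We refer to $\nu$ as time, and write $I_\pm(\nu)$ and $I_0(\nu)$ for the partition on the path.

An \emph{instance} consists of positive vectors $\vv u,\vv m$ and an arbitrary $\vv q\in\R^n$. Dropping the normalization does not change the possible values of $N$. Indeed, we can add a multiple of $\vv u$ to $\vv q$ to make it positive, and then rescale both vectors so that $\vv m\cdot\vv u=\vv m\cdot\vv q=1$. These operations only shear the plane and rescale its axes. Negating $\vv q$ reflects the path and exchanges $I_+$ with $I_-$, so each statement below has a mirror image, which we use freely.

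\subsection{Generic Instances}

Call an instance \emph{generic} if no point of the path lies on two of the lines $\ell_{\pm j}$, and
\begin{equation}\label{eq:generic}
\sum_{l\in S}m_l(q_lu_j-u_lq_j)\ne0
\quad\text{for all $j$ and all nonempty } S\subseteq[n]\setminus\{j\}.
\end{equation}

\begin{lemma}\label{lem:generic}
\begin{enumerate}
\item[(a)] For fixed $\vv u$ and $\vv m$, almost every $\vv q$ gives a generic instance.
\item[(b)] In a generic instance the path crosses every line $\ell_{\pm j}$ that it meets, and these crossings are exactly the points where its slope changes.
\item[(c)] $N$ does not decrease under a sufficiently small perturbation of $\vv q$, or when a coordinate with $q_j=0$, $m_j=1$ and sufficiently small $u_j$ is appended.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Condition \eqref{eq:generic} excludes finitely many hyperplanes, and it makes lines of different coordinates nonparallel. If the path meets lines of coordinates $j\ne l$ at one point, then this point has $\nu>0$ and is determined by $q_j$, $q_l$ and two signs. Since $I_0\ne\emptyset$ there, $G=0$ is one of finitely many nontrivial affine equations in the other entries of $\vv q$.

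(b) Take $\U$ and $\Q$ at a point where the path meets $\ell_{\pm j}$. Near this point the path satisfies
\[
(\U/u_j)\,x_j+m_j\theta(x_j)=(\Q-\U q_j/u_j)\,\nu+\text{const}.
\]
The left side is strictly increasing in $x_j$ and has corners at $\pm1$. The coefficient of $\nu$ is nonzero by \eqref{eq:generic}. So the path crosses the line and changes slope. Away from the lines, $G$ is locally affine and the path is straight.

(c) For $\nu<\nu_\infty$, the function $G(\nu,\cdot)$ changes sign strictly at $\mu(\nu)$. After a small modification it has a nearby zero with $I_0\neq\emptyset$, which lies on the new path. Around each change point of the old path choose three noncollinear points of the path, in disjoint time intervals. The corresponding points of the new path remain noncollinear.
\end{proof}

It therefore suffices to prove upper bounds for generic instances. For lower bounds we use a sign certificate. A line has $d$ \emph{alternations} if it contains $d+1$ points, at increasing times in $(0,\nu_\infty)$, where $G$ takes nonzero values of alternating signs.

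\begin{lemma}\label{lem:alt}
Suppose the $2n$ lines $\ell_{\pm j}$ of an instance have $d$ alternations in total, with coinciding lines counted separately. Then some instance with the same $\vv u$ and $\vv m$ has $N\ge d+1$.
\end{lemma}

\begin{proof}
Perturb $\vv q$ to a nearby generic vector. The signs persist, and the times stay below $\nu_\infty$ as in Lemma~\ref{lem:generic}(c). Since $G$ is positive above the path and negative below it, each alternation forces a crossing. Now apply Lemma~\ref{lem:generic}(b).
\end{proof}

\section{Geometry of the Path: Rounds}\label{sec:rounds}

In Secs.~\ref{sec:rounds}--\ref{sec:count} the instance is generic, $\vv m=\vv1$ and $n\ge2$. Each change point is either an \emph{exit}, where a coordinate leaves $I_0$, or a \emph{return}, where a coordinate comes back to $I_0$. At the change point itself that coordinate belongs to $I_+$ or $I_-$. Let $R$ be the number of returns.

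Since $G=0$ and $I_0\ne\emptyset$ on the path, both $|I_+|$ and $|I_-|$ are less than $n/2$. Hence they are at most
\[
k=\lfloor (n-1)/2\rfloor .
\]
The exits outnumber the returns by the final size of $I_+\cup I_-$, so
\begin{equation}\label{eq:NR}
N\le 2R+2k+1\le 2R+n .
\end{equation}

\paragraph{Monotonicity.} Put $t=\mu/\nu$, so that $x_j=\nu(u_jt-q_j)$. Anywhere in the half-plane $\nu>0$, the set $I_+$ can only grow if neither $\nu$ nor $t$ decreases. Likewise, $I_-$ can only grow if $\nu$ does not decrease and $t$ does not increase. Consequently, for times $\nu<\nu'$ and a sign $\sigma$,
\begin{equation}\label{eq:freeze}
I_\sigma(\nu)\not\subseteq I_\sigma(\nu')\quad\Longrightarrow\quad
I_{-\sigma}(\nu)\subseteq I_{-\sigma}(\nu').
\end{equation}

\paragraph{The return inequality.} On a segment we have $\mu=(\nu\Q-\M)/\U$, and so
\[
\frac{dt}{d\nu}=\frac{\M}{\nu^2\U},\qquad
\nu\,\frac{dx_j}{d\nu}=x_j+\frac{u_j\M}{\U}.
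\]
Apply the second formula at a crossing of $\ell_{-j}$, on the side where $j\in I_-$. It shows that
\begin{equation}\label{eq:sign}
\M-\U/u_j>0\ \text{ at a return from } I_-,\qquad
\M-\U/u_j<0\ \text{ at an exit into } I_- .
\end{equation}
In particular, when $j$ returns from $I_-$,
\begin{equation}\label{eq:return}
|I_-|+\sum_{l\in I_0}\frac{u_l}{u_j}<|I_+| .
\end{equation}

A return thus always comes from the strictly smaller of the sets $I_\pm$, and $\max\{|I_+|,|I_-|\}$ never decreases. \emph{Round} $i$ is the time interval on which this maximum equals $i$. Round $0$ contains no change points. A round $i\ge1$ is \emph{ascending} if it starts with an exit into $I_+$, and \emph{descending} otherwise.

\begin{lemma}\label{lem:round}
During an ascending round $i$, the set $I_+$ is constant and has size $i$, $t$ is nondecreasing, $\mu(\nu)$ is concave, and $\M/\U$ is nonincreasing. A coordinate that returns in this round has been in $I_-$ since the start of the round, at which time $|I_-|\le i-1$.
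\end{lemma}

\begin{proof}
The round starts with $|I_+|=i>|I_-|$. While $|I_-|\le i=|I_+|$ there can be no return from $I_+$, and an exit into $I_+$ would start the next round. So $I_+$ is constant and $\M\ge0$, which makes $t$ nondecreasing.

During the round, the path is the zero set of the convex function $i+\sum_{j\notin I_+}\max\{x_j,-1\}$, which is negative below the path and positive above it. Hence $\mu(\nu)$ is concave, and the intercept $-\M/\U$ of its segments is nondecreasing. Each $x_j$ is concave along the path as well, so an exit into $I_-$ cannot be followed by a return of the same coordinate in this round.
\end{proof}

Round $i$ therefore has at most $i-1$ returns, and $R\le\binom k2$. With \eqref{eq:NR} we obtain a first bound.

\begin{theorem}\label{thm:quarter}
The relaxation path of \eqref{eq:main} has at most $k^2+k+1\le(n^2+3)/4$ segments.
\end{theorem}

\section{Rigidity of Returns}\label{sec:rigid}

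To improve the constant $1/4$ we need to know which coordinates can return together. A \emph{triple} $(i,h,j)$ consists of a round $i$ and two coordinates that return in it, first $h$ and then $j$. It is \emph{$\eta$-skew} if $\min\{u_h,u_j\}\le(1-\eta)\max\{u_h,u_j\}$. There may be order $n^3$ triples, but few of them are skew.

\begin{lemma}\label{lem:rigid}
For $0<\eta<1$, the number of $\eta$-skew triples is $O\big(n^{5/2}\sqrt{(\log n)/\eta}\,\big)$, with an absolute implied constant.
\end{lemma}

\begin{proof}
By symmetry we consider only ascending rounds. We prove that for every integer $L\ge1$ the number of skew triples is
\begin{equation}\label{eq:target}
O\!\left(n^2L\log n+\frac{n^3}{\eta L}\right).
\end{equation}
The lemma follows by taking $L=\lceil\sqrt{n/(\eta\log n)}\,\rceil$. We use throughout that $R\le n^2$.

Work in the coordinates $(\lambda,t)$, where $\lambda=1/\nu$ decreases with time. The line $\ell_{-l}$ is the graph of $t_l(\lambda)=(q_l-\lambda)/u_l$. Put
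\[
z_l=\lambda(x_l+1)=u_lt-q_l+\lambda=u_l\,(t-t_l(\lambda)).
\]

\emph{Discarding atypical triples.} Suppose $l$ exits into $I_-$ and $j$ returns later in the same round. By Lemma~\ref{lem:round}, $t_l<t_j$ at the exit and $t_l>t_j$ at the return. So the two lines cross during this round, and there are at most $n^2$ such pairs of events in all. In particular, $h$ exits between its own return and that of $j$ in at most $n^2$ triples. We discard these.

The same count shows that at most $n^2/L$ returns are preceded in their round by more than $L$ exits into $I_-$. Any other return that is preceded in its round by at least $2L$ returns has $\M\ge L$. Thus at most $2Ln+n^2/L$ returns have $\M<L$. We discard the at most $2Ln^2+n^3/L$ triples in which $\M<L$ at the return of $h$.

For a remaining skew triple, let $\lambda^*\in\R$ solve $t_h(\lambda^*)=t_j(\lambda^*)$. Let $\lambda$ be the value at the return of $j$, and put $s=|\lambda-\lambda^*|$. At that return $h\in I_0$ and $t=t_j(\lambda)$, so
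\begin{equation}\label{eq:depth}
z_h=|1-u_h/u_j|\,s\ \ge\ \eta s .
\end{equation}
We distinguish three ranges of $s$.

\medskip
\emph{Case 1: $s\ge|\lambda^*|$.} Here $\lambda\le2s$, so $x_h\ge-1+\eta/2$ by \eqref{eq:depth}. Fix the return of $j$, and order the coordinates $h$ that form such a triple with it by the current height of $\ell_{-h}$. Set aside the $L$ highest, which accounts for at most $Ln^2$ triples in all. For any other $h$, move vertically down from the path to $\ell_{-h}$. No term of $G$ increases, and at least $L$ terms drop by $\eta/2$ or more. So $G\le-\eta L/2$ at that point of $\ell_{-h}$, whereas $G=0$ at the return of $h$ in the same round.

Along any line, $G$ is a sum of $n$ monotone functions with values in $[-1,1]$, and so has total variation at most $2n$. The situation just described therefore occurs in at most $4n/(\eta L)$ rounds for each $h$. This gives at most $4n^3/(\eta L)$ further triples.

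\medskip
\emph{Case 2: $|\lambda^*|/(2n)<s<|\lambda^*|$.} In round $i$ the equation $G=0$ reads
\[
\sum_{l\notin I_+}(z_l)_+=(n-2i)\lambda .
\]
Let $\delta$ be the decrease of $\lambda$ from the start of the round to the return of $j$. Over this period the sum does not increase, and no term drops by more than $\delta$, because $t$ is nondecreasing. The terms of the coordinates that have returned in the round started at zero, so they now add up to at most $n\delta$. Hence at most $n/(\eta L)$ of these coordinates have $z_h>\eta L\delta$. They account for at most $n^3/(\eta L)$ triples in all.

For the other triples, \eqref{eq:depth} gives $\delta\ge s/L$. Fix $(h,j)$. The value of $\lambda$ for such a triple is at least $s/L$ below its value for any earlier one. The present range is covered by $O(\log n)$ intervals, each lying on one side of $\lambda^*$, on which $s$ varies by a factor of at most two. Each interval contains at most $L+1$ of these values. Summing over pairs gives $O(n^2L\log n)$ triples.

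\medskip
\emph{Case 3: $s\le|\lambda^*|/(2n)$.} Fix $(h,j)$, and let $i_1<\dots<i_w$ be the rounds of its triples in this case. Here $\lambda^*>0$. The returns of both coordinates in rounds $i_2,\dots,i_w$ lie in the window $|\lambda-\lambda^*|\le\lambda^*/(2n)$, in which any two times have ratio less than $1+2/n$.

For $g\in\{h,j\}$, let $F_g(\lambda)$ be the value of $\lambda G=\U t-\Q+\M\lambda$ on the line $\ell_{-g}$. This function is piecewise linear, with slope
\[
D_g=\M-\U/u_g ,
\]
where the partition is taken on that line. We make two claims.

\emph{(i) Between two returns of $g$ from $I_-$ at times $\nu_1<\nu_2$ in the window, the upward jumps of $D_g$, as a function of time, add up to at most $n$.}

A coordinate $l$ contributes $1$, $-u_l/u_g$ or $-1$ to $D_g$ according as it lies in $I_+$, $I_0$ or $I_-$. Along $\ell_{-g}$, it can pass from $I_-$ to $I_0$ only if $u_l>u_g$, and from $I_0$ to $I_-$ only if $u_l<u_g$. Both moves decrease $D_g$. Since $t$ increases along the line, $I_+$ only grows. So the only upward jumps occur when some $l$ enters $I_+$, and they have size $1+u_l/u_g$.

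Such an $l$ lies in $I_+(\nu_2)\setminus I_+(\nu_1)$, and we check that it lies in $I_0(\nu_1)$. Put $\kappa=\nu_2/\nu_1$. Every coordinate satisfies $x(\nu_2)\ge\kappa x(\nu_1)$, so no term of $G$ drops by more than $\kappa-1<2/n$ between the two returns. As $G$ vanishes at both, no term can rise from $-1$ to $1$. By \eqref{eq:sign}, the upward jumps therefore total at most $|I_0|+\U/u_g<|I_0|+\M\le n$, with all quantities taken at $\nu_1$.

\emph{(ii) In each of the rounds $i_1,\dots,i_w$, one of $D_h,D_j$ is at least $\eta L/2$ at some time between the start of the round and the return of the corresponding coordinate, inclusive.}

Let $\lambda_1>\lambda_2$ be the values at the returns of $h$ and $j$. Take $\M\ge L$ and $\U$ at the return of $h$. Suppose first that $u_h>u_j$. The ratio $\M/\U$ is nonincreasing, so \eqref{eq:sign} at the return of $j$ gives $\U<\M u_j\le(1-\eta)\M u_h$. Thus $D_h(\lambda_1)>\eta\M$.

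Suppose now that $u_h<u_j$. We are done if $D_h(\lambda_1)\ge\M/2$, so assume $\U>\M u_h/2$. The function $t_j-t_h$ is positive at $\lambda_2$ and has slope $1/u_h-1/u_j\ge\eta/u_h$. Hence
\[
t_j(\lambda_1)-t_h(\lambda_1)\ge\eta(\lambda_1-\lambda_2)/u_h .
\]
Move vertically up from the return of $h$ to $\ell_{-j}$. No coordinate enters $I_+$ on the way, since by monotonicity it would still be in $I_+$ at the return of $j$, whereas $I_+$ is constant during the round. Therefore
\[
F_j(\lambda_1)\ge\U\,(t_j(\lambda_1)-t_h(\lambda_1))\ge\eta\M(\lambda_1-\lambda_2)/2 .
\]
Since $F_j(\lambda_2)=0$, the slope $D_j$ is at least $\eta\M/2$ somewhere in between. This proves (ii).

Between its returns in two consecutive listed rounds, $g$ exits into $I_-$, and it does so before the later round starts. At this exit $D_g<0$ by \eqref{eq:sign}. By (ii), each of the rounds $i_3,\dots,i_w$ thus forces a separate rise of at least $\eta L/2$ in $D_h$ or $D_j$. By (i), $w\le2+4n/(\eta L)$. Summing over pairs completes the proof of \eqref{eq:target}.
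\end{proof}

\section{Counting Returns Along the Path}\label{sec:count}

Lemma~\ref{lem:rigid} will let us keep, in each round, only returns with nearly equal prior probabilities. By \eqref{eq:return}, such a group takes up room as soon as one of its members returns, and so do the heavier groups used before it. We now turn this observation into a count.

\paragraph{Setup.} Fix $\gamma\in(0,1]$ and assign to each coordinate an integer \emph{class} $c(j)$, in such a way that
\begin{equation}\label{eq:class}
c(l)\ge c(j)\quad\Longrightarrow\quad u_l\ge\gamma u_j .
\end{equation}
For $i\in[k]$, let $S_i$ be a set of coordinates of a single class that all return in round $i$. We take $S_i=\emptyset$ if this round does not occur.

\subsection{Opening a Group}

Let $Y=S_r$ be nonempty, with class $c(Y)$, and suppose that round $r$ is ascending. For descending rounds all definitions are mirrored. The \emph{opening time} $\nu^\circ$ of $Y$ is the first time at which a coordinate of class at most $c(Y)$ returns from $I_-$ while $Y\cap I_+=\emptyset$. Every return of an element of $Y$ in round $r$ meets this condition, so $\nu^\circ$ exists and is no later than any of these returns. It lies in an ascending round $T\le r$, the \emph{opening round}. Put
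\[
H=I_-(\nu^\circ)\cup\{l\in I_0(\nu^\circ):c(l)\ge c(Y)\},
\]
and note that $Y\subseteq H$. By \eqref{eq:return} and \eqref{eq:class},
\begin{equation}\label{eq:capacity}
|F|+\gamma|A|\le T\qquad\text{for disjoint sets } F\subseteq I_-(\nu^\circ),\ A\subseteq H .
\end{equation}
In particular, the \emph{slack} $e=T-\gamma|Y|$ is nonnegative. Let $O=\bigcup_{i<T}S_i$. Let $P$ consist of the elements of $O$ that lie in $I_+$ at some time from $\nu^\circ$ to the end of round $r$.

\begin{lemma}\label{lem:open}
\begin{enumerate}
\item[(a)] A coordinate that lies in $I_-$ at some time up to $\nu^\circ$ belongs to $H\cup I_+(\nu^\circ)$.
\item[(b)] If $l\in O\setminus(P\cup H)$, then $l$ returns from $I_+$ before $\nu^\circ$, and the round $i$ of its last such return satisfies $\gamma|Y|\le i\le e$.
\item[(c)] If $i<T$ and $S_i\cap Y\ne\emptyset$, then round $i$ is descending and $\gamma|Y|\le i\le e$.
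\item[(d)] If $e<\gamma|Y|$, then $O\subseteq P\cup H$ and $\gamma|O\cap H|\le e$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with two observations. First, suppose that some $y\in Y$ lies in $I_-(\nu')$ at a time $\nu'<\nu^\circ$. Applying \eqref{eq:freeze} to $\nu'$ and a time just after the return of $y$ in round $r$ shows that
\begin{equation}\label{eq:obs}
\text{every element of $I_+(\nu')$ lies in $I_+$ during round $r$.}
\end{equation}
In that case $Y\cap I_+(\nu')=\emptyset$ as well.

Second, suppose that a coordinate $l\notin I_+(\nu^\circ)$ of class at most $c(Y)$ returns from $I_+$ at a time $\nu'<\nu^\circ$, in round $i$, and that $Y\cap I_-(\nu')=\emptyset$. The mirror image of \eqref{eq:return} gives $\gamma|Y|\le i$. By \eqref{eq:freeze}, the $i$ elements of $I_-(\nu')$ lie in $I_-(\nu^\circ)$. So \eqref{eq:capacity} with $F=I_-(\nu')$ and $A=Y$ gives $i\le e$.

(a) A counterexample lies in $I_0(\nu^\circ)$, has class below $c(Y)$, and returns from $I_-$ at some time $\nu'<\nu^\circ$. By \eqref{eq:freeze}, $I_+(\nu')\subseteq I_+(\nu^\circ)$, so $I_+(\nu')$ misses $Y$. This contradicts the minimality of $\nu^\circ$.

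(b) Here $l\in I_0(\nu^\circ)$ and $c(l)<c(Y)$. By (a), $l$ has not been in $I_-$. Since $l\in O$, it has returned from $I_+$. Let $\nu'$ be the last time before $\nu^\circ$ that it did so. If $Y$ met $I_-(\nu')$, then \eqref{eq:obs} would put $l$ in $P$. So the second observation applies.

(c) Let $y\in S_i\cap Y$ return at time $\nu'$ in round $i$. If the round were ascending, the first observation would give $Y\cap I_+(\nu')=\emptyset$, contradicting the minimality of $\nu^\circ$. So $y\in I_+(\nu')$. The first observation now gives $Y\cap I_-(\nu')=\emptyset$, and the second applies with $l=y$.

(d) By (b), $O\subseteq P\cup H$, and by (c), $O\cap Y=\emptyset$. Apply \eqref{eq:capacity} with $F=\emptyset$ and $A=Y\cup(O\cap H)$.
\end{proof}

\subsection{A Three-Part Potential}

We compare the number of selected returns before round $T$ with a sum $s_+s_-+s_+s_0+s_-s_0$, where $s_++s_-+s_0=T$. This is the edge count of a complete tripartite graph, and we shift weight between its parts much as in the proof of Tur\'an's theorem by \citet{MS65}.

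\begin{lemma}\label{lem:three}
$\displaystyle\gamma\sum_{i=1}^k|S_i|\le\frac{(k+1)^2}{3}+2n$.
\end{lemma}

\begin{proof}
Write $\W(T)=\gamma\sum_{i<T}|S_i|$, and assume that some $S_i$ is nonempty. Starting with $T=k+1$, repeatedly choose a largest $S_r$ with $r<T$ and replace $T$ by its opening round. Stop when $\W(T)=0$. List the chosen sets chronologically as $Y_1,\dots,Y_z$. Let $r_a$, $\nu_a$ and $T_a$ be the round, opening time and opening round of $Y_a$, and put $B_a=\gamma|Y_a|$ and $T_{z+1}=k+1$. Then
\[
T_a\le r_a<T_{a+1},\qquad B_1\le\dots\le B_z,\qquad
\gamma|S_i|\le B_a\ \text{ for } i<T_{a+1}.
\]
By Lemma~\ref{lem:open}(c), two chosen sets from rounds of the same direction are disjoint. Hence $\sum_aB_a\le2n$.

Let $V_a^\pm$ consist of the elements of $\bigcup_{i<T_{a+1}}S_i$ that lie in $I_\pm$ at some time from $\nu_a$ to the end of round $r_a$. If round $r_a$ is ascending then $Y_a\subseteq V_a^-$, and otherwise $Y_a\subseteq V_a^+$. We show by induction on $a$ that there are real numbers $s_+,s_-$ with
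\begin{equation}\label{eq:inv}
\begin{gathered}
s_++s_-=B_a,\qquad 0\le s_\pm\le\gamma|V_a^\pm|,\\
\W(T_a)\le B_a(T_a-B_a)+s_+s_-+\sum_{b<a}B_b .
\end{gathered}
\end{equation}
For $a=1$, put all the weight on the side from which $Y_1$ returns. This suffices because $\W(T_1)=0$ and $T_1\ge B_1$.

Assume \eqref{eq:inv} for some $a<z$. By symmetry, suppose that round $r_{a+1}$ is ascending. Use the notation $\nu^\circ,T,H,O,P,e$ for $Y=Y_{a+1}$, and put $B=B_a$, $B'=B_{a+1}$ and $p=\gamma|P|$. Then
\begin{equation}\label{eq:ep}
e+p\ge B .
\end{equation}
This is clear if $e\ge B'$. Otherwise it follows from Lemma~\ref{lem:open}(d), because $Y_a\subseteq O$.

\medskip
\emph{Rebalancing.} We find $s'_+,s'_-\ge0$ with sum $B$ such that
\begin{equation}\label{eq:rebalance}
s'_-\le e,\qquad s'_+\le p,\qquad
\W(T)\le B(T-B)+s'_+s'_-+\sum_{b\le a}B_b .
\end{equation}
Each round from $T_a$ to $T-1$ adds at most $B$ to $\W$. So if $s_-\le e$ and $s_+\le p$, we can keep $s_\pm$. Otherwise, by \eqref{eq:ep}, exactly one of them, $s_\sigma$, exceeds its bound, say by $d>0$. We will exhibit at least $d-1$ of these rounds that each add at most $s_\sigma$.

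For each element of $O$ that lies in $I_\sigma$ at some time in $[\nu_a,\nu^\circ]$, record the last such time. Every element of $V_a^\sigma$ has a record. So we can let $X$ consist of $\lceil s_\sigma/\gamma\rceil$ elements with the latest records, breaking ties arbitrarily. Let $j\in X$ have the earliest record $\nu'$, and let $i'\ge T_a$ be the round containing $\nu'$.

If $\sigma=-$, put $X'=X\setminus H$. Since $e<s_-\le B'$, parts (a) and (d) of Lemma~\ref{lem:open} give $X'\subseteq I_+(\nu^\circ)$ and $\gamma|X'|\ge d$. If $\sigma=+$, put $X'=X\setminus P$, so that again $\gamma|X'|\ge d$. In both cases $X'$ is nonempty and misses $I_\sigma(\nu^\circ)$. Hence $\nu'<\nu^\circ$, and $j$ returns from $I_\sigma$ at time $\nu'$. The set $F=I_{-\sigma}(\nu')$ therefore has $i'$ elements. By \eqref{eq:freeze}, it stays inside $I_{-\sigma}$ throughout $[\nu',\nu^\circ]$, and so it is disjoint from $X$.

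We next check that $T\ge i'+d$. If $\sigma=-$, then $F$ and $X'$ are disjoint subsets of $I_+(\nu^\circ)$, which has size $T$. If $\sigma=+$ and $X'\subseteq H$, apply \eqref{eq:capacity} with $A=X'$. If $\sigma=+$ and some element of $X'$ lies outside $H$, then Lemma~\ref{lem:open}(b) gives $i'\le e=T-B'\le T-d$.

Now consider a round $i$ with $i'<i<i'+d$. There are at least $d-1$ such rounds, all between $T_a$ and $T-1$. If the returns of round $i$ come from $I_\sigma$, then all elements of $S_i$ have records later than $\nu'$. So $S_i\subseteq X\setminus\{j\}$ and $\gamma|S_i|<s_\sigma$. If they come from $I_{-\sigma}$, then $S_i$ and $F$ are disjoint subsets of $I_{-\sigma}$ at the start of the round. So $|S_i|\le i-1-i'<d\le s_\sigma$. It follows that
\[
\W(T)-\W(T_a)\le B(T-T_a)-(d-1)s_{-\sigma}\le B(T-T_a)-d\,s_{-\sigma}+B .
\]
Set $s'_\sigma=s_\sigma-d$ and $s'_{-\sigma}=s_{-\sigma}+d$. Both satisfy their bounds by \eqref{eq:ep}, and $s_+s_--d\,s_{-\sigma}\le s'_+s'_-$. This proves \eqref{eq:rebalance}.

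\medskip
\emph{Enlarging.} Put $s''_+=s'_+$ and $s''_-=B'-s'_+$. These numbers are admissible in \eqref{eq:inv} for $a+1$, since $P\subseteq V_{a+1}^+$ and $Y\subseteq V_{a+1}^-$. Moreover,
\[
\big[B'(T-B')+s''_+s''_-\big]-\big[B(T-B)+s'_+s'_-\big]=(B'-B)(e-s'_-)\ge0 ,
\]
which completes the induction.

Finally, each round from $T_z$ to $k$ adds at most $B_z$, and $s_+s_-\le B_z^2/4$. Thus
\[
\W(k+1)\le B_z(k+1)-\tfrac34B_z^2+2n\le\tfrac13(k+1)^2+2n .\qedhere
\]
\end{proof}

\subsection{The Upper Bound}

It remains to choose the classes so that the sets $S_i$ capture almost all returns.

\begin{theorem}\label{thm:upper}
The relaxation path of \eqref{eq:main} has at most $n^2/6+O(n^{9/5}\log^{1/5}n)$ segments, with an absolute implied constant.
\end{theorem}

\begin{proof}
We use the standard device of a randomly shifted grid. Let $0<\varepsilon<1$, draw $\alpha$ uniformly from $[0,1)$, and put $c(j)=\lfloor\alpha+(\log u_j)/\varepsilon\rfloor$. Then \eqref{eq:class} holds with $\gamma=\exp(-\varepsilon)$. Coordinates $h$ and $j$ receive different classes with probability
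\[
\frac1\varepsilon\int_0^\varepsilon\mathbf 1\big\{|\log(u_h/u_j)|\ge y\big\}\,dy .
\]
For $0<y<1$, a triple with $|\log(u_h/u_j)|\ge y$ is $(y/2)$-skew. Integrating the bound of Lemma~\ref{lem:rigid} shows that, for some $\alpha$, only $O(n^{5/2}\sqrt{(\log n)/\varepsilon})$ triples involve two different classes. Fix such an $\alpha$.

Let $R_i$ be the number of returns in round $i$, and let $S_i$ be a largest set of coordinates of one class returning in that round. The round has at least $R_i(R_i-|S_i|)/2\ge(R_i-|S_i|)^2/2$ triples with different classes. By the Cauchy--Schwarz inequality,
\[
\sum_i(R_i-|S_i|)=O\!\left(n^{7/4}\big((\log n)/\varepsilon\big)^{1/4}\right).
\]
Since $k+1\le(n+1)/2$, Lemma~\ref{lem:three} now gives
\[
R\le\frac{n^2}{12}+O\!\left(n+\varepsilon n^2+n^{7/4}\big((\log n)/\varepsilon\big)^{1/4}\right).
\]
Take $\varepsilon=((\log n)/n)^{1/5}$ and apply \eqref{eq:NR}. Lemma~\ref{lem:generic} extends the bound to all instances.
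\end{proof}

\section{A Matching Construction}\label{sec:lower}

The potential of Lemma~\ref{lem:three} is largest when its three parts are equal. This suggests a path that first oscillates across about $n/6$ lines $\ell_{-j}$, and then across about $n/3$ lines $\ell_{+j}$. Repeated oscillation across many constraints also drives the lower bound of \citet{BFR18} for the fused lasso.

\begin{theorem}\label{thm:lower}
Let $n\ge9$ and $a=\lfloor(n-3)/6\rfloor$. There are positive distributions $\vv u,\vv q$ for which the relaxation path of \eqref{eq:main} has at least $6a^2+2a+1\ge(n-8)^2/6$ segments.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:generic}(c) we may assume $n=6a+3$. An odd number of signs cannot sum to zero, so $\nu_\infty=\infty$.

We use $3a+1$ \emph{negative} coordinates with $q_j=\Lambda-\tau_j$, and $3a+1$ \emph{positive} coordinates with $q_j=\tau_j-\Lambda$. One more coordinate, indexed by $0$, has $q_0=-\sum_{j\ne0}q_j$, which does not depend on $\Lambda$. Write $1/\nu=\Lambda-\tau$ and $t=\mu/\nu$, so that $\tau$ increases with time. On any fixed bounded set of points $(\tau,t)$, and for $\Lambda$ large enough, $G/\nu$ equals
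\[
\Phi(\tau,t)=u_0t+\sum_{j\text{ negative}}\max\{u_jt,\ \tau-\tau_j\}
+\sum_{j\text{ positive}}\min\{u_jt,\ \tau_j-\tau\}.
\]
For negative $j$ the line $\ell_{-j}$ is $u_jt=\tau-\tau_j$. For positive $j$ the line $\ell_{+j}$ is $u_jt=\tau_j-\tau$.

Let $\beta>0$ be small and $\omega>4a+1$ be large. Take $u_0=\beta/2$ and the following values, where $i$ runs over $[a]$. The entries $u_j=0$ will be made positive at the end.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
group & type & size & $u_j$ & $\tau_j$\\ \hline
1 & negative & $a$ & $1$ & $0$\\
2 & negative & $1$ & $1/2$ & $2a+1$\\
3 & negative & $a$ & $0$ & $4i-1$\\
4 & positive & $2a+1$ & $\beta$ & $0$ ($a$ times), $\ 4i-3$, $\ 4a+1$\\
5 & negative & $a$ & $0$ & $(4i-3)\omega$\\
6 & positive & $a$ & $0$ & $(4i-1)\omega$\\ \hline
\end{tabular}
\end{center}
Both oscillations come from the function
\[
f(\tau)=\frac\tau2-\sum_{i=1}^a(\tau-4i+3)_++\sum_{i=1}^a(\tau-4i+1)_+ ,
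\]
which takes the values $\frac12,-\frac12,\dots,\frac12$ at the $2a+1$ points $\tau=1,3,\dots,4a+1$.

First let $j$ belong to group 1, so that $\ell_{-j}$ is the line $t=\tau$, and let $1\le\tau\le4a+1$. Groups 1 and 2 contribute $a\tau+\tau/2$ to $\Phi$, and group 3 contributes $\sum_i(\tau-4i+1)_+$. Group 4 and coordinate $0$ contribute $-a\tau-\sum_i(\tau-4i+3)_++O(\beta a^2)$. Groups 5 and 6 contribute nothing. Thus $\Phi=f(\tau)+O(\beta a^2)$, and for small $\beta$ the line has $2a$ alternations.

Next let $j$ belong to group 4, and let $\omega\le\tau\le(4a+1)\omega$. On $\ell_{+j}$ we have $\beta t=\tau_j-\tau<0$. Each of the $2a+1$ coordinates in groups 1--3 contributes $\tau+O(a)$. Each of the $2a+1$ coordinates in group 4 contributes $-\tau+O(a)$, and coordinate $0$ contributes $-\tau/2+O(a)$. Adding groups 5 and 6 gives
\[
\Phi=-\omega f(\tau/\omega)+O(a^2),
\]
with an absolute implied constant. For large $\omega$ this line also has $2a$ alternations.

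We have used finitely many strict inequalities, all on lines of groups 1 and 4. They persist when the zero entries of $\vv u$ are replaced by a small positive number. Choose $\Lambda$ last, so large that $\nu>0$ and $G/\nu=\Phi$ at all the points used. The lines then have $2a(3a+1)$ alternations in total. Lemma~\ref{lem:alt} and the normalization of Sec.~\ref{sec:prelim} complete the proof.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove \eqref{eq:result}.

\paragraph{Complexity of tracking.} By Theorem~\ref{thm:lower}, any algorithm that lists the segments needs $\Omega(n^2)$ operations in the worst case. So the $O(n^2\log n)$ global algorithm of \citet{DGS13} is optimal up to its logarithmic factor. Their local algorithm scans all the lines at every change point, and its $O(n^3)$ bound is attained.

\section{Extensions}\label{sec:ext}

We close with two variants of the question. The first restricts the prior, and the second allows general multiplicities.

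\paragraph{Priors of bounded range.} The return inequality also bounds $N$ in terms of $\rho=\max_ju_j/\min_ju_j$. The bound is linear whenever $\rho=1+O(1/n)$, and its leading constant is below $1/6$ whenever $\rho<5$.

\begin{theorem}\label{thm:range}
The relaxation path of \eqref{eq:main} has at most $\displaystyle n+\frac{\rho-1}{\rho+1}\cdot\frac{n^2}{4}$ segments.
\end{theorem}

\begin{proof}
Perturbing $\vv q$ leaves $\rho$ unchanged, so assume the instance is generic. Suppose round $i$ contains a return and is, say, ascending. Let $b=|I_-|$ at its first return. By Lemma~\ref{lem:round} the round has at most $b$ returns. By \eqref{eq:return}, $b+(n-i-b)/\rho<i$, that is, $(\rho-1)b<(\rho+1)i-n$. For $\rho=1$ this is impossible, so $R=0$. For $\rho>1$, convexity and $k+\frac12\le\frac n2$ give
\[
R\le\sum_{i=1}^k\frac{((\rho+1)i-n)_+}{\rho-1}
\le\int_0^{n/2}\frac{((\rho+1)y-n)_+}{\rho-1}\,dy=\frac{\rho-1}{\rho+1}\cdot\frac{n^2}{8}.
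\]
The claim follows from \eqref{eq:NR}.
\end{proof}

\paragraph{Arbitrary multiplicities.} With general $\vv m$, one exit can outweigh many returns, and the worst case is about six times larger. The upper bound below refines the cell count of \citet{DGS13}. The lower bound adds one adversarial coordinate at a time, a strategy used by \citet{MY12} for the Lasso.

\begin{theorem}\label{thm:weighted}
For every $n\ge1$, the maximum number of segments over all $\vv u$, $\vv q$ and positive multiplicities $\vv m$ is exactly $(n-1)^2+1$.
\end{theorem}

\begin{proof}
For $n=1$ the path is straight. For the upper bound, take a generic instance with $n\ge2$. Since $G$ is odd, reflecting the path through the origin extends it to a curve with $2N-1$ segments, which is the set of all zeros with $I_0\ne\emptyset$. Each segment passes through an open cell of the arrangement of the lines $\ell_{\pm j}$. As $G$ is affine on each cell, no cell carries two segments.

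The $2n$ lines form $n$ parallel pairs, so at most $2n(n-1)$ pairs of them cross, and there are at most $1+2n+2n(n-1)=2n^2+1$ cells. Exactly $4n$ cells are unbounded. Since $G$ is bounded, it is constant along any ray contained in a cell. A segment in an unbounded cell therefore contains a ray, and must be the first or the last segment of the curve. Hence $2N-1\le(2n^2+1-4n)+2$, which gives $N\le(n-1)^2+1$.

For the lower bound, we construct by induction instances with the following properties.
\begin{enumerate}
\item[(i)] $m_1>m_2+\dots+m_n$, which implies $\nu_\infty=\infty$.
\item[(ii)] The lines $\ell_{\pm j}$ have $(n-1)^2$ alternations in total.
\item[(iii)] $G(\nu,0)$ takes nonzero values of alternating signs at some times $0<\nu_1<\dots<\nu_n$.
\end{enumerate}
For $n=1$ take $m_1=u_1=q_1=1$. Given such an instance, with function $G$, we append a coordinate with parameters $m,q,u$, chosen in this order.

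The new term has absolute value at most $m$. Choose $m$ small enough to preserve (i) and all the signs used in (ii) and (iii). Next choose $\nu_0\in(0,\nu_1)$ with $|G(\nu_0,0)|<m$. Let $q=\pm1/\nu_0$ have the sign of $G(\nu_1,0)$. The new value at $(\nu_0,0)$ is $G(\nu_0,0)-m\theta(\nu_0q)$, whose sign is opposite to that of $G(\nu_1,0)$. This gives (iii) for $n+1$.

On the two new lines, the new function equals $G(\nu,(\nu q\pm1)/u)\pm m$, which tends to $G(\nu,0)\pm m$ as $u\to\infty$. For large $u$, each line therefore has $n-1$ alternations at the times $\nu_1,\dots,\nu_n$, with the same signs on both lines. For $\nu$ close to zero, the new function is positive on the upper line and negative on the lower one. So one of the two has an additional alternation. The total is $(n-1)^2+2(n-1)+1=n^2$, which gives (ii) for $n+1$. Lemma~\ref{lem:alt} completes the proof.
\end{proof}

\begin{thebibliography}{9}

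\bibitem[Agarwal et al.(1998)]{AACS98}
P.~K. Agarwal, B.~Aronov, T.~M. Chan, and M.~Sharir.
On levels in arrangements of lines, segments, planes, and triangles.
\emph{Discrete \& Computational Geometry}, 19(3):315--331, 1998.

\bibitem[Bento et al.(2018)]{BFR18}
J.~Bento, R.~Furmaniak, and S.~Ray.
On the complexity of the weighted fused lasso.
arXiv:1801.04987, 2018.

\bibitem[Dey(1998)]{Dey98}
T.~K. Dey.
Improved bounds for planar $k$-sets and related problems.
\emph{Discrete \& Computational Geometry}, 19(3):373--382, 1998.

\bibitem[Dubiner and Singer(2011)]{DS11}
M.~Dubiner and Y.~Singer.
Entire relaxation path for maximum entropy problems.
In \emph{Proceedings of EMNLP}, pages 941--948, 2011.

\bibitem[Dubiner et al.(2013)]{DGS13}
M.~Dubiner, M.~Gavish, and Y.~Singer.
The maximum entropy relaxation path.
arXiv:1311.1644, 2013.

\bibitem[G\"artner et al.(2012)]{GJM12}
B.~G\"artner, M.~Jaggi, and C.~Maria.
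An exponential lower bound on the complexity of regularization paths.
\emph{Journal of Computational Geometry}, 3(1):168--195, 2012.

\bibitem[Mairal and Yu(2012)]{MY12}
J.~Mairal and B.~Yu.
Complexity analysis of the Lasso regularization path.
In \emph{Proceedings of ICML}, 2012. arXiv:1205.0079.

\bibitem[Motzkin and Straus(1965)]{MS65}
T.~S. Motzkin and E.~G. Straus.
Maxima for graphs and a new proof of a theorem of Tur\'an.
\emph{Canadian Journal of Mathematics}, 17:533--540, 1965.

\bibitem[Thompson et al.(2022)]{TFMP22}
R.~Thompson, C.~S. Forbes, S.~N. MacEachern, and M.~Peruggia.
Familial inference: Tests for hypotheses on a family of centres.
arXiv:2202.12540, 2022.

\end{thebibliography}

\end{document}
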